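# A Short Martingale Proof of Convergence for Emphatic Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2015) proved that the emphatic temporal-difference algorithms ETD($\lambda$) and ELSTD($\lambda$) converge under general off-policy conditions. We give a short, self-contained proof of both theorems. The eligibility traces can have unbounded variance, but they are always bounded in $L^p$ for some $p>1$. Their defining recursions can therefore be solved modulo martingale differences and telescoping terms. One change of variables then gives both the stability and the almost sure convergence of ETD($\lambda$). The proof needs no ergodic theory, truncated traces, projected iterates or ODE method, and it allows a wider range of stepsizes than the original theorems.

## 1 Introduction

We study policy evaluation in a finite Markov decision process (MDP), where a linear approximation to the value function of a *target* policy is learned from one trajectory of a *behavior* policy. Ordinary TD($\lambda$) can diverge in this off-policy setting. The ETD($\lambda$) algorithm of Sutton, Mahmood and White (2016) reweights the updates to make them stable on average. Passing from the average to the actual iterates is difficult, because the weights contain products of likelihood ratios and their variances can be unbounded.

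Yu (2015) gave the first convergence proof, building on Yu (2012). That proof approximates the traces by truncated ones, establishes ergodicity of the state–trace Markov chain, and deduces a strong law of large numbers. It then applies an ODE theorem of Kushner and Yin (2003) to a projected algorithm, and finally removes the projection. The simplest later proof we know is due to Liu, Chen and Zhang (2025). They replace the projection argument with a general stability theorem, proved by rescaling and the Arzelà–Ascoli theorem, and they take the strong law for the traces from Yu.

We prove the following under Yu's assumptions (Theorems 2.1 and 2.2):

1. the matrix and vector iterates of the least-squares algorithm ELSTD($\lambda$) converge in $L^1$;
2. both algorithms converge almost surely for stepsizes of order $O(1/t)$, and more generally whenever $\sum_t\alpha_t^p<\infty$, for an exponent $p>1$ determined by the problem.

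The proof has three steps. First, continuity of the spectral radius gives a $p$-th moment bound for the traces. Second, we solve the trace recursions up to martingale differences and telescoping terms. This one calculation identifies the limits and controls the deviations from them, including reward noise, for every initial condition. Third, a change of variables shows that the error of ETD($\lambda$) is $o(1+\max_{k\le t}|\theta_k|)$, which forces it to vanish. The only probabilistic limit theorem we import is that an $L^1$-bounded martingale converges almost surely.

The individual devices have precedents:

- Decomposition into martingale differences and telescoping terms goes back to Gordin (1969). It underlies the Poisson equation method of Benveniste, Métivier and Priouret (1990).
- Our moment matrix is the $p$-th power analogue of the one that Hallak et al. (2016) use to bound the variance of the follow-on trace.
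- The condition $\sum_t\alpha_t^p<\infty$ is known for martingale difference noise with $p$ moments; see Nguyen et al. (2026) and their references.
- Pathwise results of the same kind as our Lemma 4.1 appear in Walk and Zsidó (1989), Tadić (2004), and Kouritzin and Sadeghi (2015). We prove that lemma with a perturbed state, as in Kushner and Yin (2003), and with normalization by a running maximum (cf. Tsitsiklis, 1994; Mahadevan et al., 2026).

Our main contribution is the observation that a moment slightly above the first is always available, and that it reduces the analysis of emphatic traces to linear algebra.

Section 2 states the problem and the results. Section 3 treats the traces and ELSTD($\lambda$), and Section 4 treats ETD($\lambda$). Appendices A and B prove two elementary lemmas and the negative definiteness of the limiting matrix. Appendix C gives an example on stepsizes that is not needed for the proofs.

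## 2 The Emphatic Algorithms ETD($\lambda$) and ELSTD($\lambda$)

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\mathbf 1$ for the column vector of ones.

### 2.1 The Off-Policy Evaluation Problem

The MDP has states $\mathcal S=\{1,\dots,N\}$, finitely many actions, and transition probabilities $P(s'\mid s,a)$. The reward for a transition $(s,a,s')$ is drawn from a distribution that depends only on that transition and has finite variance.

Let $\pi$ and $\pi^o$ be the stationary target and behavior policies, with state transition matrices $P_\pi$ and $P_{\pi^o}$. Let $r_\pi$ be the vector of expected one-stage rewards under $\pi$. We are given discount factors $\gamma(s)\in[0,1]$, trace parameters $\lambda(s)\in[0,1]$ and interest weights $i(s)\ge0$. Put $\Gamma=\operatorname{diag}(\gamma)$ and $\Lambda=\operatorname{diag}(\lambda)$.

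**Assumption 2.1 (Policies).**
(i) The matrix $I-P_\pi\Gamma$ is invertible.
(ii) The matrix $P_{\pi^o}$ is irreducible, and $\pi^o(a\mid s)>0$ whenever $\pi(a\mid s)>0$.

By the Perron–Frobenius theorem, the spectral radius of the substochastic matrix $P_\pi\Gamma$ is one of its eigenvalues. By (i), it is therefore less than 1. Since $0\le P_\pi\Gamma\Lambda\le P_\pi\Gamma$, both $I-P_\pi\Gamma$ and $I-P_\pi\Gamma\Lambda$ have nonnegative inverses, given by geometric series.

The value function $(I-P_\pi\Gamma)^{-1}r_\pi$ is to be approximated by $\Phi\theta$, where $\Phi$ is an $N\times n$ feature matrix with rows $\phi(s)^\top$.

### 2.2 Algorithms

Let $(S_t,A_t,R_t)_{t\ge0}$ be generated by $\pi^o$ from any initial state distribution. Write
$$\rho_t=\frac{\pi(A_t\mid S_t)}{\pi^o(A_t\mid S_t)},\qquad\gamma_t=\gamma(S_t),\qquad\lambda_t=\lambda(S_t).$$
Starting from given $(e_0,F_0)\in\mathbb R^{n+1}$, the traces are
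$$
\begin{aligned}
F_t&=\gamma_t\rho_{t-1}F_{t-1}+i(S_t),\\
M_t&=\lambda_t\,i(S_t)+(1-\lambda_t)F_t,\\
e_t&=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+M_t\phi(S_t).
\end{aligned}\tag{2.1}
$$
Define
$$H_t=e_t\rho_t\big(\gamma_{t+1}\phi(S_{t+1})-\phi(S_t)\big)^\top,\qquad g_t=e_t\rho_tR_t.$$
With stepsizes $\alpha_t$, ETD($\lambda$) is the iteration
$$\theta_{t+1}=\theta_t+\alpha_t(H_t\theta_t+g_t).\tag{2.2}$$
ELSTD($\lambda$) computes
$$C_{t+1}=(1-\alpha_t)C_t+\alpha_tH_t,\qquad b_{t+1}=(1-\alpha_t)b_t+\alpha_tg_t,\tag{2.3}$$
and outputs $-C_t^{-1}b_t$ when $C_t$ is invertible.

To describe the limits, let $d$ be the stationary distribution of $P_{\pi^o}$, let $d_i(s)=d(s)i(s)$, and set
$$Q=I-(I-P_\pi\Gamma\Lambda)^{-1}(I-P_\pi\Gamma).$$
The emphasis weights form the nonnegative vector $m$ given by
$$m^\top=d_i^\top(I-Q)^{-1}=d_i^\top\big[\Lambda+(I-P_\pi\Gamma)^{-1}(I-\Lambda)\big].\tag{2.4}$$
The second equality follows from $I-P_\pi\Gamma\Lambda=(I-P_\pi\Gamma)\Lambda+(I-\Lambda)$. With $\bar M=\operatorname{diag}(m)$, let
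$$C=-\Phi^\top\bar M(I-Q)\Phi,\qquad b=\Phi^\top\bar M(I-P_\pi\Gamma\Lambda)^{-1}r_\pi.\tag{2.5}$$

**Assumption 2.2 (Nonsingularity).** $C$ is invertible.

Under this assumption we put $\theta^*=-C^{-1}b$.

### 2.3 Convergence Results

**Assumption 2.3 (Stepsizes).** The numbers $\alpha_t\in(0,1]$ are deterministic and eventually nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

Assumptions 2.1–2.3 are those of Yu (2015). For $p\ge1$, define the $N\times N$ matrix
$$K_p(s,s')=\sum_{a:\,\pi^o(a\mid s)>0}\pi^o(a\mid s)\,P(s'\mid s,a)\left(\frac{\pi(a\mid s)}{\pi^o(a\mid s)}\,\gamma(s')\right)^p.$$
Call $p\in(1,2]$ *admissible* if $K_p$ has spectral radius less than 1.

An admissible exponent always exists under Assumption 2.1. Indeed, $K_1=P_\pi\Gamma$ has spectral radius less than 1, and the spectral radius of $K_p$ is continuous in $p$. Consequently the condition
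$$\sum_t\alpha_t^p<\infty\quad\text{for some admissible }p\tag{2.6}$$
**holds automatically when $\alpha_t=O(1/t)$.**

**Theorem 2.1 (Convergence of the ELSTD($\lambda$) iterates).** *Let Assumptions 2.1 and 2.3 hold. For every initial $(e_0,F_0,C_0,b_0)$, we have $C_t\to C$ and $b_t\to b$ in $L^1$. If $\alpha_t=O(1/t)$, or more generally if (2.6) holds, the convergence is also almost sure.*

Under Assumption 2.2, continuity of matrix inversion then gives $-C_t^{-1}b_t\to\theta^*$ in probability and almost surely, respectively.

**Theorem 2.2 (Convergence of ETD($\lambda$)).** *Let Assumptions 2.1–2.3 hold. Suppose that $\alpha_t=O(1/t)$, or more generally that (2.6) holds. Then $\theta_t\to\theta^*$ almost surely for every initial $(e_0,F_0,\theta_0)$.*

**Remark 2.1 (On stepsizes).** These statements contain Theorems 2.1 and 2.2 of Yu (2015). For almost sure convergence, Yu requires $\alpha_t=1/(t+1)$ in the first theorem, and both $\alpha_t=O(1/t)$ and $(\alpha_t-\alpha_{t+1})/\alpha_t=O(1/t)$ in the second. Condition (2.6) also allows $\alpha_t=(t+1)^{-\kappa}$ for $1/p<\kappa\le1$, an extension of the kind anticipated in Yu's Remark 2.1. Appendix C shows that the threshold on $\kappa$ cannot be improved in general for ETD($\lambda$).

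## 3 Trace Iterates and Convergence Analysis of ELSTD($\lambda$)

Throughout this section, Assumption 2.1 holds and $p$ is a fixed admissible exponent. When (2.6) is assumed, we take the exponent that it provides.

Let $\mathcal F_t$ be generated by $S_0,\dots,S_t$ and by the actions and rewards before time $t$. Then $F_t,M_t,e_t$ are $\mathcal F_t$-measurable, and $\rho_t,H_t,g_t$ are $\mathcal F_{t+1}$-measurable.

### 3.1 Moments and Averages of Trace Iterates

**Proposition 3.1.** *The sequences $F_t$, $M_t$, $e_t$, $H_t$ and $g_t$ are bounded in $L^p$.*

*Proof.* For $k\le t$, let $\Pi_{k,t}=\prod_{j=k+1}^t\rho_{j-1}\gamma_j$. The Markov property gives
$$\mathbb E[\Pi_{k,t}^p\mid\mathcal F_k]=(K_p^{t-k}\mathbf 1)(S_k).$$
Since $p$ is admissible, there are constants $L<\infty$ and $\beta\in(0,1)$ such that
$$\|X\,\Pi_{k,t}\|_p\le L\beta^{t-k}\|X\|_p\quad\text{for every $\mathcal F_k$-measurable }X.$$
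Unrolling (2.1) and using $0\le\lambda_j\le1$, we obtain
$$|F_t|\le|F_0|\Pi_{0,t}+\sum_{k=1}^ti(S_k)\Pi_{k,t},\qquad|e_t|\le|e_0|\Pi_{0,t}+\sum_{k=1}^t|M_k\phi(S_k)|\,\Pi_{k,t}.$$
Minkowski's inequality now bounds $F_t$ in $L^p$, hence $M_t$, and then $e_t$. The bounds for $H_t$ and $g_t$ follow because $\rho_t$, $\phi(S_t)$ and $\mathbb E[|R_t|^p\mid\mathcal F_t]$ are bounded by constants. ∎

Call a sequence $h_t$ of random scalars, vectors or matrices *negligible* if
$$h_t=D_{t+1}+B_t-B_{t+1},\tag{3.1}$$
where $B_t$ and $D_t$ are bounded in $L^p$, $D_{t+1}$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[D_{t+1}\mid\mathcal F_t]=0$.

Write $X_t\approx Y_t$ if $X_t-Y_t$ is negligible. This is an equivalence relation on sequences. It is preserved by sums and by fixed linear maps, such as multiplication by a constant matrix. For a sequence $X_t$ bounded in $L^p$, the definition gives two rules:

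- **Shifting:** $X_t\approx X_{t+1}$.
- **Conditioning:** $X_t\approx\mathbb E[X_t\mid\mathcal F_t]$, provided each $X_t$ is $\mathcal F_{t+1}$-measurable.

**Proposition 3.2.**
*(i) $H_t\approx C$ and $g_t\approx b$.*
*(ii) There are random variables $J_t\ge1+|H_t|+|g_t|$ and a constant $\nu$ such that $J_t\approx\nu$.*

*Proof.* (i) Let $\chi_t$ be the row vector with a 1 in position $S_t$ and zeros elsewhere. Then $\gamma_t\chi_t=\chi_t\Gamma$, $\lambda_t\chi_t=\chi_t\Lambda$ and $\phi(S_t)^\top=\chi_t\Phi$. Assumption 2.1(ii) gives
$$\mathbb E[\rho_t\mid\mathcal F_t]=1,\qquad\mathbb E[\rho_t\chi_{t+1}\mid\mathcal F_t]=\chi_tP_\pi,\qquad\mathbb E[\rho_tR_t\mid\mathcal F_t]=\chi_tr_\pi.$$
We apply shifting and conditioning to each recursion in turn. Proposition 3.1 justifies every application.

*States.* We have $\chi_t\approx\chi_{t+1}\approx\chi_tP_{\pi^o}$, so
$$(\chi_t-d^\top)(I-P_{\pi^o}+\mathbf 1d^\top)=\chi_t(I-P_{\pi^o})\approx0.$$
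The matrix $I-P_{\pi^o}+\mathbf 1d^\top$ is invertible. Indeed, if $v$ is in its kernel, multiplication by $d^\top$ gives $d^\top v=0$. Then $v=P_{\pi^o}v$, so $v$ is constant by irreducibility, and hence zero. Therefore $\chi_t\approx d^\top$, and $i(S_t)\chi_t=\chi_t\operatorname{diag}(i)\approx d_i^\top$.

*Follow-on trace and emphasis.* By (2.1),
$$F_t\chi_t\approx F_{t+1}\chi_{t+1}=F_t\rho_t\chi_{t+1}\Gamma+i(S_{t+1})\chi_{t+1}\approx F_t\chi_tP_\pi\Gamma+d_i^\top.$$
Thus $F_t\chi_t\approx d_i^\top(I-P_\pi\Gamma)^{-1}$. By (2.4),
$$M_t\chi_t=i(S_t)\chi_t\Lambda+F_t\chi_t(I-\Lambda)\approx m^\top.$$

*Eligibility trace.* Since $M_t\phi(S_t)\chi_t=\Phi^\top\operatorname{diag}(M_t\chi_t)$, the $n\times N$ matrices $e_t\chi_t$ satisfy
$$e_t\chi_t\approx e_{t+1}\chi_{t+1}=e_t\rho_t\chi_{t+1}\Gamma\Lambda+\Phi^\top\operatorname{diag}(M_{t+1}\chi_{t+1})\approx e_t\chi_tP_\pi\Gamma\Lambda+\Phi^\top\bar M.$$
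Thus $e_t\chi_t\approx\Phi^\top\bar M(I-P_\pi\Gamma\Lambda)^{-1}$. Conditioning once more and using (2.5), we get
$$H_t\approx e_t\chi_t(P_\pi\Gamma-I)\Phi\approx C,\qquad g_t\approx e_t\chi_tr_\pi\approx b.$$

(ii) Keep the same trajectory and filtration. Apply (i) with the single feature $\hat\phi\equiv1$, the rewards $1+|R_t|$, and the initial traces $(|e_0|,|F_0|)$. Marking the resulting quantities with hats, we have
$$\hat g_t=\hat e_t\rho_t(1+|R_t|)\approx\hat b.$$
Let $L=1+\max_s|\phi(s)|$. Induction in (2.1) gives $|F_t|\le\hat F_t$, $|M_t|\le\hat M_t$ and $|e_t|\le L\hat e_t$. Hence $|H_t|+|g_t|\le2L^2\hat g_t$, and we can take $J_t=1+2L^2\hat g_t$. ∎

### 3.2 $L^1$ and Almost Sure Convergence

**Proposition 3.3.** *Let Assumption 2.3 hold and let $\sum_t\alpha_t^p<\infty$. If $h_t$ is negligible, then $\sum_t\alpha_th_t$ converges almost surely.*

*Proof.* It suffices to treat scalar $h_t$. By (3.1) and summation by parts,
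$$\sum_{t<T}\alpha_th_t=\sum_{t<T}\alpha_tD_{t+1}-\sum_{t<T}(\alpha_t-\alpha_{t+1})B_{t+1}+\alpha_0B_0-\alpha_TB_T.$$
The first sum on the right is a martingale. By Lemma A.2, its $p$-th absolute moment is at most $2\sum_t\alpha_t^p\,\mathbb E|D_{t+1}|^p<\infty$, so it converges almost surely. The second sum converges absolutely almost surely, because $\sum_t|\alpha_t-\alpha_{t+1}|\,\mathbb E|B_{t+1}|<\infty$. Finally, $\alpha_TB_T\to0$ almost surely, because $\sum_T\mathbb E|\alpha_TB_T|^p<\infty$. ∎

**Proof of Theorem 2.1.** Let $G_t$ be any entry of $C_t-C$ or of $b_t-b$. By (2.3) and Proposition 3.2(i),
$$G_{t+1}=(1-\alpha_t)G_t+\alpha_th_t$$
for a scalar sequence $h_t$ of the form (3.1).

For convergence in $L^1$, define $W_0=0$ and $W_{t+1}=(1-\alpha_t)W_t+\alpha_tD_{t+1}$. Lemma A.2 gives
$$\mathbb E|W_{t+1}|^p\le(1-\alpha_t)\,\mathbb E|W_t|^p+2\alpha_t^p\,\mathbb E|D_{t+1}|^p.$$
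The last term is $o(\alpha_t)$, so $\mathbb E|W_t|^p\to0$ by Lemma A.1. The variables $Y_t=G_t-W_t+\alpha_tB_t$ satisfy
$$Y_{t+1}=(1-\alpha_t)Y_t+\alpha_t^2B_t-(\alpha_t-\alpha_{t+1})B_{t+1}.$$
The last two terms have summable $L^1$ norms, so $\mathbb E|Y_t|\to0$ by Lemma A.1. Hence $\mathbb E|G_t|\to0$.

Now assume (2.6). By Proposition 3.3, almost surely the tails $u_t=\sum_{k\ge t}\alpha_kh_k$ exist and tend to zero. Since
$$G_{t+1}+u_{t+1}=(1-\alpha_t)(G_t+u_t)+\alpha_tu_t,$$
Lemma A.1 gives $|G_t+u_t|\to0$. Hence $G_t\to0$ almost surely. ∎

## 4 Convergence Analysis of ETD($\lambda$)

We treat ETD($\lambda$) in the same way, by adding the tails of convergent series to the iterate. The errors now scale with the iterate, so we measure them against its running maximum. The argument is deterministic.

**Lemma 4.1.** *Let $x^\top Cx<0$ for all $x\ne0$, and let $\theta^*=-C^{-1}b$. Let $\alpha_t>0$ satisfy $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Suppose that $J_t\ge1+|H_t|+|g_t|$ and that, for some constant $\nu$, the series*
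$$\sum_t\alpha_t(H_t-C),\qquad\sum_t\alpha_t(g_t-b),\qquad\sum_t\alpha_t(J_t-\nu)\tag{4.1}$$
*converge. Then every solution of (2.2) converges to $\theta^*$.*

*Proof.* Choose $c>0$ with $x^\top Cx\le-2c|x|^2$ for all $x$. Then
$$|x+\alpha Cx|^2\le(1-4c\alpha+\alpha^2|C|^2)|x|^2,$$
so $|I+\alpha_tC|\le1-c\alpha_t$ for all large $t$.

Let $U_t,u_t,j_t$ be the tails $\sum_{k\ge t}$ of the three series in (4.1). All three tend to zero. Define
$$\mu_t=1+\max_{k\le t}|\theta_k|,\qquad y_t=\theta_t-\theta^*+U_t\theta_t+u_t.$$
Substituting $U_{t+1}=U_t-\alpha_t(H_t-C)$ and $u_{t+1}=u_t-\alpha_t(g_t-b)$ gives
$$
\begin{aligned}
y_{t+1}&=y_t+\alpha_t(C\theta_t+b)+U_{t+1}(\theta_{t+1}-\theta_t)\\
&=(I+\alpha_tC)y_t-\alpha_tC(U_t\theta_t+u_t)+U_{t+1}(\theta_{t+1}-\theta_t).
\end{aligned}
$$
Here $|U_t\theta_t+u_t|=o(\mu_t)$, $|\theta_{t+1}-\theta_t|\le\alpha_tJ_t\mu_t$ and $J_t\ge1$. So for each $\delta>0$ and all large $t$,
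$$|y_{t+1}|\le(1-c\alpha_t)|y_t|+\delta\alpha_tJ_t\mu_t.$$

Put $z_t=|y_t|/\mu_t+\delta j_t$. Since $\mu_{t+1}\ge\mu_t$ and $\alpha_tJ_t+j_{t+1}=\alpha_t\nu+j_t$, we obtain
$$z_{t+1}\le(1-c\alpha_t)z_t+c\alpha_t\,\delta\,(\nu/c+j_t).$$
Lemma A.1 gives $\limsup_t|y_t|/\mu_t=\limsup_tz_t\le\delta\nu/c$. As $\delta$ is arbitrary, $|y_t|=o(\mu_t)$, and therefore
$$|\theta_t-\theta^*|=o(\mu_t).\tag{4.2}$$

In particular, there is a $T$ such that $|\theta_k|\le|\theta^*|+\mu_k/2$ for all $k\ge T$. For $t\ge T$, it follows that
$$\mu_t\le\max\{\mu_T,\;1+|\theta^*|+\mu_t/2\}.$$
Thus $\mu_t$ is bounded, and (4.2) gives $\theta_t\to\theta^*$. ∎

**Proof of Theorem 2.2.** The matrix $C$ is negative definite by Proposition B.1. By Propositions 3.2 and 3.3, the three series in (4.1) converge almost surely. Apply Lemma 4.1 to each sample path on which they converge. ∎

## Appendix A: Two Elementary Lemmas

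Both lemmas are classical. The second is the one-step form of the inequality of von Bahr and Esseen (1965).

**Lemma A.1.** *Suppose that, for all large $t$, the real numbers $z_t$ satisfy*
$$z_{t+1}\le(1-a_t)z_t+a_t\delta_t+\sigma_t,\qquad a_t\in[0,1],\quad\sigma_t\ge0.$$
*If $\sum_ta_t=\infty$, $\sum_t\sigma_t<\infty$ and $\delta_t\to\delta\in\mathbb R$, then $\limsup_tz_t\le\delta$.*

*Proof.* Fix $\delta'>\delta$ and put $v_t=\max\{z_t-\delta',0\}$. If $T$ is large, then $v_{t+1}\le(1-a_t)v_t+\sigma_t$ for all $t\ge T$. Since $\prod_{t\ge T}(1-a_t)=0$, iteration gives $\limsup_tv_t\le\sum_{t\ge T}\sigma_t$. Let $T\to\infty$, and then let $\delta'\downarrow\delta$. ∎

**Lemma A.2.** *Let $1<p\le2$ and let $X,D\in L^p$ be real random variables. If $X$ is $\mathcal F$-measurable and $\mathbb E[D\mid\mathcal F]=0$, then*
$$\mathbb E|X+D|^p\le\mathbb E|X|^p+2\,\mathbb E|D|^p.$$

*Proof.* The function $f(x)=|x|^p$ has derivative $f'(x)=p\operatorname{sgn}(x)|x|^{p-1}$, and
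$$|f'(x+s)-f'(x)|\le2p|s|^{p-1}.$$
When $x$ and $x+s$ have the same sign, this follows from the subadditivity of $r\mapsto r^{p-1}$. Otherwise it follows from $|x|,|x+s|\le|s|$. Integration gives $f(X+D)\le f(X)+f'(X)D+2|D|^p$. The middle term is integrable by Hölder's inequality and has mean zero. ∎

## Appendix B: Negative Definiteness of $C$

Sutton, Mahmood and White (2016) proved the next result for strictly positive interest weights. Yu (2015, Appendix C) proved the general case by a decomposition into irreducible blocks. We obtain it from the usual Dirichlet form identity.

**Proposition B.1.** *Under Assumptions 2.1 and 2.2, $x^\top Cx<0$ for every $x\ne0$.*

*Proof.* Entrywise,
$$Q=(I-P_\pi\Gamma\Lambda)^{-1}P_\pi\Gamma(I-\Lambda)\ge0,\qquad q:=(I-Q)\mathbf 1=(I-P_\pi\Gamma\Lambda)^{-1}(\mathbf 1-P_\pi\Gamma\mathbf 1)\ge0.$$
By (2.4), we also have $m\ge0$ and $m^\top(I-Q)=d_i^\top\ge0$. For $v=\Phi x$, expanding the squares verifies that
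$$-2x^\top Cx=\sum_{s,s'}m_sQ_{ss'}(v_s-v_{s'})^2+\sum_s\big(m_sq_s+d_i(s)\big)v_s^2.$$
Every term on the right is nonnegative. If $x^\top Cx=0$, they all vanish, and then for every $s$,
$$\big(\bar M(I-Q)v\big)_s=\sum_{s'}m_sQ_{ss'}(v_s-v_{s'})+m_sq_sv_s=0.$$
Hence $Cx=0$, and $x=0$ by Assumption 2.2. ∎

## Appendix C: An Example on the Range of Stepsizes

Take one state and two actions, with $\pi(a_1)=1$ and $\pi^o(a_1)=1/8$. Let $\gamma=1/2$, $\lambda=0$ and $i=\phi=e_0=F_0=1$, and let the rewards be independent fair signs. Then $e_t=F_t$, $C=-1$ and $\theta^*=0$. Since $K_p=4^p/8$, the admissible exponents are $1<p<3/2$.

Let $\alpha_t=(t+1)^{-\kappa}$ with $1/2<\kappa\le1$, so that Assumptions 2.1–2.3 hold. Theorem 2.2 gives $\theta_t\to0$ almost surely when $\kappa>2/3$.

Suppose instead that $\kappa\le2/3$. In each time interval $[8^j,8^{j+1})$, choose $\lfloor7\cdot8^j/(j+1)\rfloor$ disjoint blocks of $j+1$ consecutive times. Such a block contains only the action $a_1$ with probability $8^{-(j+1)}$. These events are independent and their probabilities have infinite sum. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur.

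At the last time $t$ of each such block, we have $F_t\ge4^j$, $\rho_t=8$ and $\alpha_t\ge4^{-(j+1)}$. Therefore
$$|\theta_{t+1}-\theta_t|=\alpha_t\rho_tF_t\,|R_t-\theta_t/2|\ge2-|\theta_t|$$
infinitely often. Thus for $\kappa\le2/3$, with probability one, $\theta_t$ does not converge to $\theta^*$.
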